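# Survivable Network Design with Both Degree and Order Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the problem of finding a minimum cost $\lambda$-edge-connected subgraph of an undirected multigraph that contains at least $k$ terminals and has degree at most $B_v$ at every vertex $v$. Costs are arbitrary nonnegative numbers, and no edge may be taken twice. For $\lambda\in\{1,2\}$ we give a deterministic polynomial time $(O(1),O(B_v))$-approximation algorithm. On every feasible instance it meets the connectivity requirement and the target $k$ in full, and it exceeds the optimum cost and the degree bounds by absolute constant factors only.

In contrast, for every fixed $\lambda\ge3$ the cost cannot be approximated within any constant unless P = NP, even without degree bounds. Here every vertex of the subgraph must meet the connectivity requirement. Thus, assuming P ≠ NP, a constant bicriteria approximation exists for a fixed $\lambda$ if and only if $\lambda\le2$.

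**Categories and Subject Descriptors:** F.2.2 Nonnumerical Algorithms and Problems; G.2.2 Graph Theory.

**Keywords:** Approximation algorithms, bounded degree, $k$-MST, edge-connectivity.

## 1. INTRODUCTION

A network that has to survive failures is often subject to two further requirements. A *degree constraint* limits the number of links at a site. An *order constraint* asks the network to serve some $k$ sites and leaves their choice to the designer. Lau, Naor, Salavatipour and Singh [15] studied the two requirements separately. This paper imposes them together.

The methods for the two requirements conflict. Iterative rounding controls degrees when the vertices to be connected are known. Under an order constraint, a linear program selects vertices with fractional values of many different magnitudes. The usual remedy keeps one magnitude and scales the solution up. This loses a logarithmic factor in cost, and it can multiply the degrees of more heavily selected vertices by a polynomial factor. We show that both losses can be avoided for connectivity two.

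### 1.1 Previous Work

Jain [11] gave a 2-approximation for survivable network design. Lau et al. [15] kept this ratio while bounding the degrees by $2B_v+3$, and Lau and Singh [16] obtained additive degree errors for bounded requirements.

The $(k,\lambda)$-subgraph problem asks for a cheapest $\lambda$-edge-connected subgraph on at least $k$ vertices. For $\lambda=1$ it is the $k$-MST problem, which has constant approximations [4, 7]. Constant ratios are also known for metric costs [19]. For general costs and $\lambda=2$, the journal version of [15] and Chekuri and Korula [6] obtain $O(\log n\log k)$, and [6] raises the question of a constant ratio. (As reported in [6], the proof of the $O(\log^3k)$ bound in the conference version of [15] is incorrect. We do not use that bound.) When $\lambda$ is part of the input, [15] gives a reduction from Densest $k$-Subgraph.

Work combining the two constraints has concentrated on trees. Khandekar, Kortsarz and Nutov [12] approximate the minimum degree $\Delta^*$ of an arborescence with $k$ terminals within $O(\sqrt{k\log k/\Delta^*})$. Kortsarz and Nutov [14] reduce the undirected problem to minimum degree group Steiner tree. Together with [10], this gives a polylogarithmic ratio in quasi-polynomial time. We know of no earlier constant bicriteria guarantee for degree and order constraints at connectivity two.

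Zhao and Xiao [24] recently obtained constant ratios for directed quota tours. Their tours have no degree bounds, and in a bidirected graph they may cross a bridge in both directions.

### 1.2 New results

An instance of the *bounded degree $(k,\lambda)$-subgraph problem* consists of an undirected multigraph $G=(V,E)$, costs $c\ge0$, integer bounds $B_v\ge1$, terminals $T\subseteq V$ and an integer $k$. A solution is a $\lambda$-edge-connected subgraph with at least $k$ terminals and degree at most $B_v$ at each $v$. Let OPT be the minimum cost of a solution.

**THEOREM 1.1.** *Let $\lambda\in\{1,2\}$. There is a deterministic polynomial time algorithm that, given a feasible instance, finds a $\lambda$-edge-connected subgraph with at least $k$ terminals, cost $O(\mathrm{OPT})$, and degree $O(B_v)$ at every vertex $v$.*

The hidden constants are absolute but large. Some violation of the degrees is unavoidable unless P = NP, since $\lambda=B_v=2$ and $k=|V|$ give the Hamiltonian cycle problem. The restriction on $\lambda$ is also necessary.

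**THEOREM 1.2.** *Fix $\lambda\ge3$. The $(k,\lambda)$-subgraph problem has no constant factor approximation unless $\mathrm P=\mathrm{NP}$. For any $\epsilon>0$, it has no $2^{\log^{1-\epsilon}n}$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}(n)})$. Both statements hold for simple graphs with costs in $\{0,1\}$, $T=V$, and no degree bounds.*

Theorem 1.2 does not address the variant in which only the terminals must be $\lambda$-edge-connected.

### 1.3 Techniques and Overview

Section 2 reduces Theorem 1.1 to a rounding theorem with vertex prizes. The rounding has two parts. First, the fractional solution is covered by weighted 2-edge-connected subgraphs through a root (Section 4). Their degrees are small on average, but an individual subgraph may have very large degrees.

Second, these subgraphs are cut into pieces of constant degree and reassembled (Section 3). We work from small fractional values to large ones. Each stage loses a constant fraction of the prize collected so far. However, it moves the remaining prize to vertices of much larger value, and this compensates for the loss. Hence the losses do not accumulate.

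Several ingredients come from earlier work:

- The covering theorem is an analogue for connectivity two of the tree packing of Bang-Jensen, Frank and Jackson [3]. It is made algorithmic by the method of Carr and Vempala [5].
- Zhao and Xiao [24] also group vertices by value, attach closed walks at vertices of larger value, and split walks to separate repeated visits.
- Pruning with nowhere-zero flows appears in the journal version of [15].
- Trimming a nearly complete solution by prize collecting goes back to [2]. The degree bounded prize-collecting problem is studied in [12].
- Lemma 4.3 uses the reduced costs of Suurballe and Tarjan [22].
- The hardness proof (Section 5) forces edges through vertices of degree exactly $\lambda$, as in [1].

## 2. THE $(k,2)$-SUBGRAPH PROBLEM WITH DEGREE CONSTRAINTS

### 2.1 The Relaxation

We write *2EC* for 2-edge-connected, and regard a single vertex as 2EC. The union of two intersecting 2EC graphs is 2EC, and contraction preserves the property. A graph is also 2EC if contracting disjoint 2EC subgraphs in it leaves a 2EC graph.

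For a subgraph $H$, let $\chi_H$ be its edge incidence vector. For vertex prizes $\pi$, let $\pi(H)$ be the total prize of its vertices. A *tour* is a closed walk that never traverses an edge in both directions. Its cost counts repetitions. Its edges form a 2EC graph, since they have a strongly connected orientation.

We use four known results. All are algorithmic in polynomial time.

**(F1)** [15, Theorem 2.1 of the conference version]. Let $u\in[0,1]^E$ have value at least 2 on every cut that separates one of some given vertex pairs. Then the support of $u$ has a subgraph with two edge-disjoint paths for each pair, cost at most $2c\cdot u$, and degrees at most $2\lceil u(\delta(v))\rceil+3$.

**(F2)** [21, 23]. Every 2EC graph has an orientation carrying a circulation with values in $\{1,\dots,5\}$. Hence it has a tour, and also a family of cycles, using each edge between one and five times.

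**(F3)** [20, 9]. A vector $x\ge0$ is a nonnegative combination of cycles if and only if $x(\delta(S))\ge2x_e$ for all $S$ and all $e\in\delta(S)$.

**(F4)** [8]. Given edge capacities and a nonempty vertex set $Y$, there are a tree on $Y$ and a partition of all vertices into regions $R_v\ni v$, $v\in Y$, with the following property. For each tree edge $uv$, uniting the regions on each side gives a minimum $u$–$v$ cut. In particular, $\delta(R_v)$ is contained in the union of the cuts of the tree edges at $v$.

We also use a simple observation. If $z$ is a nonnegative combination of cycles and $z(\delta(S))\ge2$, then $\min(1,z)$ has value at least 2 on $\delta(S)$. Indeed, if one edge of the cut has $z_e\ge1$, the other edges sum to at least 1.

Fix a root $r$. Our relaxation has variables $x\in\mathbb R^E_{\ge0}$ and $y\in[0,1]^V$ with $y_r=1$:

$$x(\delta(S))\ge2y_v\qquad(v\in S\subseteq V-r),\tag{1}$$

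$$x(\delta(S))\ge2x_e\qquad(S\subseteq V,\ e\in\delta(S)),\tag{2}$$

$$x(\delta(v))\le B_vy_v\qquad(v\in V).\tag{3}$$

Every solution containing $r$ satisfies these constraints, and they can be separated by minimum cuts. All prizes below are nonnegative, with $\pi_r=0$.

**THEOREM 2.1.** *There is a constant $\alpha\ge1$ such that, given $(x,y)$ satisfying (1)–(3) and prizes $\pi$, we can find in polynomial time a 2EC subgraph $H\ni r$ with degrees $O(B_v)$ and*
$$\pi(H)-c(H)\ge\frac{\pi\cdot y}{\alpha}-\alpha\,c\cdot x.$$

Section 3 derives Theorem 2.1 from the following result, which is proved in Section 4.

**THEOREM 2.2.** *There is a constant $\alpha_0$ such that, given $(x,y)$ satisfying (1) and (2), we can find in polynomial time 2EC subgraphs $H\ni r$ and weights $\mu_H\ge0$ with*
$$\sum_H\mu_H\chi_H\le\alpha_0x,\qquad \sum_{H\ni v}\mu_H\ge y_v\quad(v\ne r).$$

### 2.2 Proof of Theorem 1.1

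For $\lambda=1$, double every edge and every degree bound, solve the problem for $\lambda=2$, and take a spanning tree of the answer. So let $\lambda=2$, and let $H^*$ be an optimum solution.

Guess a vertex $r$ of $H^*$ and a number $L$ with $\mathrm{OPT}\le L\le2\,\mathrm{OPT}$. For the case $\mathrm{OPT}=0$, keep only the edges of cost zero and use $L=1$. Remove from $T$ every terminal that has no two edge-disjoint paths to $r$ of total cost at most $L$. This removes no terminal of $H^*$. Put $\gamma=2\alpha$.

**LEMMA 2.3.** *Given $A\subseteq T-r$, we can find a 2EC subgraph through $r$, of cost $O(L)$ and degrees $O(B_v)$, that contains at least $|A\cap V(H^*)|/\gamma$ vertices of $A$.*

PROOF. Maximize $y(A)$ subject to (1)–(3) and $c\cdot x\le L$. Let $a$ be the integer part of the optimum, so $a\ge|A\cap V(H^*)|$. We may assume $a\ge1$.

Give each vertex of $A$ the prize $p=2\alpha^2L/a$. Theorem 2.1 returns $H$ with $ph-c(H)\ge\alpha L$, where $h=|A\cap V(H)|$. Thus $h\ge a/\gamma$ and $c(H)\le ph$. If $h\le a$, return $H$.

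Otherwise take a tour of $H$ from (F2) and mark the first visit to each vertex of $A$. The tour contains $\lfloor h/a\rfloor\ge h/(2a)$ disjoint subwalks, each beginning and ending at a mark and containing $a$ marks. The cheapest costs at most $10pa=O(L)$.

Join each of its ends to $r$ by two edge-disjoint paths of total cost at most $L$. These paths form a 2EC graph of degree at most 8. Contracting that graph turns the subwalk into a tour, so the union is 2EC. ∎

**LEMMA 2.4.** *Given $U\subseteq T$, we can find a 2EC subgraph through $r$, of cost at most $4L$ and degrees at most $4B_v+3$, that misses at most $2|U\setminus V(H^*)|$ vertices of $U$.*

PROOF. Minimize $\sum_{v\in U}(1-y_v)$ subject to (1)–(3) and $c\cdot x\le L$. At most $2|U\setminus V(H^*)|$ vertices of $U$ have $y_v<1/2$. Connect the others to $r$ by applying (F1) to $\min(1,2x)$, and keep the 2EC component of $r$. ∎

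The algorithm starts with the single vertex $r$, works in rounds, and stops as soon as it has $k$ terminals. Suppose a round starts $d$ terminals short.

Apply Lemma 2.3 to the uncovered terminals $\lceil\gamma\ln(4\gamma)\rceil$ times, adding each answer to the current subgraph. Each application removes at least a $1/\gamma$ fraction of the shortfall. The set $U$ of covered terminals now has shortfall $d'\le d/(4\gamma)$.

Apply Lemma 2.3 once more. If this does not reach $k$, then $H^*$ has fewer than $\gamma d'$ terminals outside $U$, and so
$$|U\setminus V(H^*)|\le(k-d')-(k-\gamma d')=(\gamma-1)d'.$$
In that case, replace the entire current subgraph by the one that Lemma 2.4 returns for $U$. Its shortfall is at most $2\gamma d'\le d/2$, and the next round begins.

There are at most $1+\log_2k$ rounds. The output is the union of at most one subgraph from Lemma 2.4 and $O(1)$ subgraphs from Lemma 2.3. Finally, we try all guesses, abandon the runs that do not finish within this many rounds, and return the cheapest output. The degree guarantee holds for every guess. ∎

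## 3. ROUNDING WITH DEGREE CONSTRAINTS

### 3.1 Two Lemmas on Degrees

The first lemma rounds a weighted family of tours. Independent sampling would not suffice, because a long tour is likely to meet some overloaded vertex.

**LEMMA 3.1.** *Let tours $P$ with weights $\omega_P>0$ be given. Suppose each meets a vertex set $O$ and uses at most 8 distinct edges at any vertex. Let $\ell_u$ be the total weight of the steps incident to $u$, and let $q_u=\sum_{P\ni u}\omega_P$. For any prizes $p$, we can find a possibly empty subgraph $K$ such that:*

*(i) every component of $K$ is 2EC and meets $O$;*

*(ii) $\deg_K(u)\le2\ell_u+10$ for all $u$;*

*(iii) $c(K)\le p(K)$ and $2p(K)\ge\sum_up_u\min(1,q_u)-\sum_P\omega_Pc(P)$.*

PROOF. Start with $K$ empty. We maintain weighted tours in the graph obtained by contracting the components of $K$. Each visits every such component at most once. The *value* of a tour is the prize of its vertices outside $K$.

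When a tour is added to $K$, every component it visits receives two edge ends. Call a vertex $u$ *full* once it has received at least $2\ell_u$ ends in this way. Repeat the following until no tour remains.

1. Discard every tour whose value is at most its cost, and every tour with a step incident to a full vertex.
2. Add a remaining tour of maximum value, if any, to $K$. Together with the components it visits, it forms one 2EC component.
3. Split every other tour at its visits to the new component. The resulting tours inherit its weight.

Each addition covers a new vertex, so the process is polynomial. A tour that avoids $K$ is one of the original tours, which proves (i). A vertex enters $K$ with degree at most 8 and later receives at most $2\ell_u+2$ ends, which proves (ii).

Let the $j$-th added tour have value $f_j$ and visit $n_j$ components. Values never increase, so $f_1\ge f_2\ge\cdots$. Also $\sum_jf_j=p(K)\ge c(K)$. The $j$-th addition creates one component and destroys $n_j$. Hence $\sum_{j\le h}n_j\le h$ for all $h$, and therefore $\sum_jn_jf_j\le p(K)$.

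Suppose $u$ becomes full at addition $j$. The tours discarded because of $u$ have total weight at most $\ell_u$, and each has value at most $f_j$. The vertex has received at least $2\ell_u$ ends, each from a tour of value at least $f_j$. So the tours discarded because of full vertices have total weighted value at most $\frac12\sum_j2n_jf_j\le p(K)$.

The other discarded tours have total weighted value at most $\sum_P\omega_Pc(P)$, because splitting partitions the steps. A vertex $u$ that never enters $K$ lies on discarded tours of weight at least $q_u$. Thus
$$\sum_{u\notin K}p_uq_u\le p(K)+\sum_P\omega_Pc(P),$$
and (iii) follows. ∎

The second lemma keeps degrees from accumulating over the stages. A *cluster* $W$ is a connected subgraph with an orientation and a circulation $\varphi$ taking values in $\{1,\dots,11\}$. A single vertex is a cluster, and every cluster is 2EC. The *load* of a vertex is the flow entering it. The *surplus* of $W$ is $s(W)=\pi(W)-\sum_ec_e\varphi_e$.

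**LEMMA 3.2.** *Let $D_u\ge1$ be integers. Let $N$ be a subgraph with 2EC components and degrees at most $D_u$. Let $\mathcal W$ be a family of vertex-disjoint clusters that meet $N$ and have loads at most $6D_u$. Let $N_0$ be the set of vertices of $N$ outside these clusters.*

*Within the union of $N$ and $\mathcal W$, we can find vertex-disjoint clusters with loads at most $6D_u$ that together contain $N$. Each contains a component of $N$, and their total surplus is at least*
$$\pi(N_0)-10c(N)+\tfrac1{11}\sum_{W\in\mathcal W}s(W).$$

PROOF. Fix $W\in\mathcal W$ and let $U=V(W)\cap V(N)$. Cut an Euler tour of its circulation at all visits to $U$, and call the subwalks *ears*. Assign each vertex of $W-U$ to one ear through it. The *worth* of an ear is its assigned prize minus its cost. The total worth is $s(W)-\pi(U)$.

Regard the ears as arcs on $U$. Putting flow $1/11$ on each gives a circulation with three properties:

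- each ear carries at most 1;
- the ears consisting of the same single edge carry at most 1 together;
- at most $D_u$ enters each $u\in U$.

These are network flow constraints with integral capacities. So we can select ears that form a $0/1$ circulation with the same properties and have worth at least $(s(W)-\pi(U))/11$.

Do this for every $W$. Add the selected ears to twice a circulation on $N$ from (F2), cancelling opposite flows. An edge of $N$ can occur in an ear only if it is the whole ear. Its flow therefore changes by at most 1 and lies in $\{1,\dots,11\}$. The other edges carry no more than before.

Loads on $V(N)$ are at most $5D_u+D_u$, and the other loads do not increase. The components of the resulting graph are the required clusters. The bound on the surplus holds because each $\pi(U)$ is collected in full. ∎

### 3.2 Levels and Pieces

Take the family from Theorem 2.2 and put $\bar x=\sum_H\mu_H\chi_H$. Vertices with $y_v=0$ have no incident edge in $\bar x$ and are ignored.

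Let $M=176$. Round each remaining $y_v$, $v\ne r$, down to a power of $M$, and let $t_1<\dots<t_{m-1}$ be the values obtained. Let $V_i$ be the set of vertices with value $t_i$, which we call *level $i$*. Put $V_m=\{r\}$ and $t_m=M$. Then $t_{i-1}\le t_i/M$, and (3) gives
$$\bar x(\delta(u))=O(B_ut_i)\quad\text{for every }u\text{ of level at most }i.\tag{4}$$

Fix a subgraph $H\ne\{r\}$ of the family and cover it with cycles as in (F2). We grow a connected subgraph from $r$. For $i=m,m-1,\dots,1$ do the following.

1. While some level-$i$ vertex of $H$ is missing, add a shortest sequence of cycles, consecutive ones intersecting, that leads from it to the current subgraph.
2. Add every unused cycle through a level-$i$ vertex, as a sequence of length one.

Call each such sequence a *chain of level $i$*, and give its cycles level $i$. No cycle is used twice. A chain has degree at most 4, because its nonconsecutive cycles are disjoint. It contains a vertex of level $i$. It contains no vertex of higher level, because all cycles through such vertices were used earlier.

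Let $z_i$ be the sum over $H$ of $\mu_H$ times the incidence vectors of its level-$i$ cycles. Then $\sum_iz_i\le5\bar x$.

For $j<m$, consider the graph on $V(H)$ formed by the level-$j$ cycles. A *$j$-component* is a component of this graph that meets $V_j$. It may be a single vertex. By construction it meets a chain of level greater than $j$. Choose such a chain of smallest level as its *parent*.

Components with the same parent are vertex-disjoint. This is clear when they have the same $j$. Suppose instead that a $j$-component meets a $j'$-component, where $j<j'$. The latter is not a single vertex, since the former has no vertex of level $j'$. So the former meets a chain of level $j'$, and its parent has level at most $j'$. The parent of the latter has a higher level.

The algorithm chooses at most one vertex in each $j$-component and *attaches* it. This means that it adds to the parent a shortest sequence of level-$j$ cycles from that vertex to the parent. The sequence may be empty. A chain together with its attachments is a *piece*. A piece has the level of its chain and the weight $\mu_H$.

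Every piece is 2EC, has degree at most 8, and contains no vertex above its own level. Each cycle occurs in at most one chain and one attachment. Hence the weighted incidence vectors of all pieces sum to at most $10\bar x$.

### 3.3 Proof of Theorem 2.1

The algorithm in Figure 1 maintains vertex-disjoint clusters of positive surplus, each with a representative vertex. Initially there are none.

> For $i=1,\dots,m$:
>
> 1. Call two vertices of $V_i$ *equivalent* if every cut between them has $z_i$-value at least $t_i/2$. Apply (F1) to these pairs and the vector $\min(1,4z_i/t_i)$. Let $F_i$ consist of the 2EC components of the result that meet $V_i$, including single vertices.
> 2. Turn each piece of level $i$ into a tour by (F2), and give it weight $M\mu_H/t_i$. Give the representative of each current cluster $W$ the prize $p=s(W)/220$, and all other vertices prize zero. Let $K_i$ be the result of Lemma 3.1 with $O=V_i$.
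> 3. Apply Lemma 3.2 to $N=F_i\cup K_i$ and the clusters that meet $N$. Replace those clusters by the resulting ones of positive surplus.
> 4. If $i<m$, choose a representative in $V_i$ for each new cluster, and order these representatives by nonincreasing surplus. In each $i$-component of each $H$, attach the first of them that it contains, if any.
>
> Return the cluster containing $r$, or the single vertex $r$ if there is none.

**Figure 1: The rounding algorithm.**

Stage $i$ uses only vertices of level at most $i$. By (4), (F1) and Lemma 3.1, the graph $F_i\cup K_i$ has degrees at most some $D_u=O(B_u)$ that does not depend on $i$. Lemma 3.2 keeps all loads at most $6D_u$, so the output has degrees at most $12D_u$. Note also that $c(F_i)\le8c\cdot z_i/t_i$.

Let $S_j$ be the total surplus of the clusters created in stage $j$. For such a cluster $W$ and for $i>j$, let $w_i(W)$ be the total weight of the level-$i$ pieces to which its representative is attached. If these numbers sum to more than $t_j$, scale them down to sum to $t_j$. Write $w(W)$ for their sum.

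**CLAIM 3.3.** *For $j<m$, the clusters created in stage $j$ satisfy $\sum_Ws(W)w(W)\ge t_jS_j/2$.*

PROOF. Equivalent vertices lie in the same component of $F_j$, so the representatives are pairwise inequivalent. Apply (F4) with capacities $z_j$ to the first $h$ representatives. The regions satisfy
$$\sum_vz_j(\delta(R_v))\le2(h-1)\,t_j/2\le ht_j.$$

A representative $v$ lies in subgraphs $H$ of total weight at least $t_j$. It fails to be attached in $H$ only if its $j$-component contains an earlier representative. In that case a level-$j$ cycle of $H$ crosses $\delta(R_v)$ at least twice. So the cluster of $v$ has $w(W)\ge t_j-z_j(\delta(R_v))/2$.

Thus the first $h$ clusters have total $w$-value at least $ht_j/2$, for every $h$. Their surpluses are nonincreasing, and the claim follows by summation by parts. ∎

For $i<m$ define
$$\Phi_i=\sum_Ws(W)\sum_{i'>i}w_{i'}(W),$$
where $W$ ranges over the clusters present after stage $i$. Put $\Phi_0=0$ and $\Phi_m=t_mS_m/2$.

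Fix a stage $i$. Let $A$ be the total surplus of the old clusters that meet $N$. Let $X=\sum_Ws(W)w_i(W)$, summed over all old clusters. Let $C_i$ be the weighted cost of the level-$i$ pieces.

We have $c(K_i)\le p(K_i)\le A/220$, and no vertex of $V_i$ lies in an old cluster. Hence Lemma 3.2 gives
$$S_i\ge\pi(V_i)-10c(F_i)+A/22.\tag{5}$$

In step 2, the representative of $W$ has $q\ge Mw_i(W)/t_i$, and this lower bound is at most 1. Lemma 3.1 therefore gives
$$A\ge220\,p(K_i)\ge\frac{M}{2t_i}X-\frac{550M}{t_i}C_i.$$
Since $M=176$, this reads
$$t_iA/88\ge X-1100\,C_i.\tag{6}$$

During the stage, the potential loses the terms counted by $X$. It also loses the remaining terms of the replaced clusters, which sum to at most $t_iA/M$. It gains at least $t_iS_i/2$, by Claim 3.3 or by the definition of $\Phi_m$. Using (5) and (6),
$$\Phi_i-\Phi_{i-1}\ \ge\ \frac{t_iS_i}{2}-X-\frac{t_iA}{M}\ \ge\ \frac{t_i\pi(V_i)}2-40\,c\cdot z_i-1100\,C_i.$$

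Now sum over $i$. We have $\sum_it_i\pi(V_i)\ge\pi\cdot y/M$, $\sum_iz_i\le5\bar x$ and $\sum_iC_i\le10c\cdot\bar x$. It follows that
$$S_m\ge\pi\cdot y/M^2-O(c\cdot x).$$
The last stage creates at most one cluster, and that cluster contains $r$. So the output $H$ satisfies $\pi(H)-c(H)\ge S_m$. ∎

## 4. COVERING BY ROOTED 2-EDGE-CONNECTED SUBGRAPHS

This section proves Theorem 2.2 and involves no degree bounds. The main step is the following lemma.

**LEMMA 4.1.** *There is a constant $\alpha_0$ with the following property. Let $(x,y)$ satisfy (1) and (2), and let $c,\pi\ge0$ satisfy $\pi\cdot y>\alpha_0c\cdot x$. Then we can find in polynomial time a 2EC subgraph $H\ni r$ with $\pi(H)>c(H)$.*

**Proof of Theorem 2.2.** Consider the system in the variables $c,\pi\ge0$ consisting of
$$\pi\cdot y-\alpha_0c\cdot x\ge1,\qquad\pi(H)\le c(H)\quad\text{for all 2EC }H\ni r.$$
Lemma 4.1 shows that it is infeasible and provides a separation oracle. The ellipsoid method [9, 5] finds polynomially many subgraphs $H$ whose constraints already make it infeasible. By Farkas' lemma the required weights exist on these subgraphs, and we find them by linear programming. ∎

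### 4.1 Walks and Distances

**LEMMA 4.2.** *In a closed walk, let some steps be marked, and let at least one step be designated a separator. Cut the walk immediately after each separator, and suppose that in each resulting subwalk the marked steps have distinct tails. Then the steps can be partitioned into closed walks, each containing a separator and at most two marked steps with any given tail.*

PROOF. Append the subwalks in order. We maintain a walk $P$ that ends with a separator and whose marked steps have distinct tails.

When the next subwalk $P'$ is appended, look for the first marked step $e$ of $P$ that shares its tail with a marked step $e'$ of $P'$. If there is one, remove the closed walk that starts with $e$ and ends just before $e'$. It contains the last separator of $P$, and it has at most two marked steps with each tail. By the choice of $e$, the remaining walk satisfies the invariant.

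At the end, the remaining walk is itself closed. ∎

In a 2EC graph, let $d(p,q)$ be the minimum cost of two edge-disjoint $p$–$q$ paths. Equivalently, it is the minimum cost of a 2EC subgraph containing $p$ and $q$. Hence $d$ satisfies the triangle inequality. The function $d(v,\cdot)$ can change greatly across one cheap edge, but not on average over a 2EC subgraph.

**LEMMA 4.3.** *For every vertex $v$ and every 2EC subgraph $J$,*
$$\sum_{pq\in E(J)}|d(v,p)-d(v,q)|\le10\,c(J).$$

PROOF. Let $h$ be the ordinary distance from $v$, and let $\mathcal T$ be a shortest path tree directed away from $v$. Replace each edge $e=pq$ by two arcs. The reduced cost $c_e+h(p)-h(q)$ of the arc $p\to q$ lies in $[0,2c_e]$, and it is zero on $\mathcal T$. Opposite arcs can be cancelled, so $f(p)=d(v,p)-2h(p)\ge0$ is the minimum reduced cost of two arc-disjoint $v$–$p$ paths.

Suppose the arc $p\to q$ of $e$ is not in $\mathcal T$, and $w$ lies on the tree path between $p$ and $q$. We claim that
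$$f(q)\le f(w)+2c_e.\tag{7}$$
Consider the union of $\mathcal T$, this arc, and an optimal pair of paths to $w$. Let $X$ contain $q$ but not $v$.

- If $w\in X$, both paths to $w$ enter $X$.
- If $w\notin X$ and $p\notin X$, then $p\to q$ and a tree arc enter $X$.
- If $w\notin X$ and $p\in X$, then $\mathcal T[X]$ has at least two components, and a tree arc enters each.

By Menger's theorem the union contains two arc-disjoint $v$–$q$ paths, which proves (7).

For $s\ge0$, let $X$ be a component of the subgraph of $\mathcal T$ induced by $\{f>s\}$. Exactly one tree arc enters $X$. Let $e=pq$ be any other edge of $\delta(X)$, with $q\in X$. The tree path from $q$ to $p$ contains a vertex with $f\le s$, so (7) gives $s<f(q)\le s+2c_e$. For each end $q$ of $e$, this holds for a set of values $s$ of measure at most $2c_e$.

Since $J$ has no bridge, at least half of its edges in $\delta(X)$ are of this kind. Every edge leaving $\{f>s\}$ leaves one such $X$. Integrating over $s$ gives $\sum_{pq\in E(J)}|f(p)-f(q)|\le8c(J)$. The term $2h$ contributes at most $2c(J)$ more. ∎

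A *route* is a closed walk whose steps are edges, each used at most once, and *jumps*. A jump from $p$ to $q$ comes with a 2EC subgraph containing $p$ and $q$, and has the cost of that subgraph. The edges of a route and the subgraphs of its jumps together form a 2EC graph. Indeed, if an edge step lies in none of these subgraphs, the rest of the route connects its ends without it.

### 4.2 Transfers and Witnesses

We now set up the proof of Lemma 4.1. Round the positive values $y_v$ down to powers of two, losing a factor of at most 2. Set $\pi_v=0$ when $y_v=0$, and call $v$ *prized* if $\pi_v>0$. In this section, $t_1<t_2<\cdots$ are the values of the prized vertices, and levels refer to these values.

Suppose a 2EC subgraph $Z$ contains a prized vertex $a$ and a nonempty set $U$ of prized vertices of lower level, with $\pi(U)\ge2c(Z)$. A *transfer* adds $\pi(U)-c(Z)$ to the prize of $a$ and sets the prizes on $U$ to zero.

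A transfer does not decrease $\pi\cdot y$, and it decreases the number of prized vertices. An answer to Lemma 4.1 for the new prizes gives one for the old prizes: add $Z$ if the answer contains $a$. So whenever we find a transfer, we perform it and restart.

Between restarts we keep a growing family of witnesses. A *witness of rank $i$* is a 2EC subgraph $Z$ whose vertices of level at most $i$ have total prize greater than $28c(Z)$. A witness containing $r$ proves Lemma 4.1, so we assume that none does.

Let $\mathcal P_i$ be the partition of $V$ into the components of the union of the witnesses of rank at most $i$. Vertices in no such witness are singletons, and $\mathcal P_0$ consists of singletons. Let $E_i$ be the set of edges that lie inside a part of $\mathcal P_i$ but join different parts of $\mathcal P_{i-1}$. The sets $E_i$ are disjoint, so the numbers $\mathrm{vol}_i=\sum_{e\in E_i}c_ex_e$ sum to at most $c\cdot x$.

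Let $G_i$ be the graph with edge set $E_i$ whose *nodes* are the parts of $\mathcal P_{i-1}$. Its components are 2EC. A node is *active* if it contains a prized vertex of level $i$.

**LEMMA 4.4.** *Let $J$ be a 2EC subgraph of $G_i$ with an active node. We can find either a transfer or a 2EC subgraph of $G$, of cost at most $30c(J)$, that contains all level-$i$ prized vertices in the nodes of $J$. If $J$ has maximum degree at most 4, the cost is at most $6c(J)$, and the subgraph can include one further prescribed vertex from a node of $J$.*

PROOF. Any two vertices of a node $Q$ are joined by a sequence of witnesses of rank less than $i$, consecutive ones intersecting. Let $\nu(Q)$ be the maximum, over all pairs, of the least total cost of such a sequence. For a singleton put $\nu(Q)=0$.

For a maximizing pair, take a cheapest sequence with the fewest members, and let $D_Q$ be its union. For a singleton let $D_Q=Q$. Every vertex lies in at most two members. So $D_Q$ costs at most $\nu(Q)$ and has prize at least $14\nu(Q)$ from levels below $i$. Fix a vertex of $D_Q$ as the *anchor* of $Q$.

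First let $J$ have maximum degree at most 4, and put $\nu=\sum_{Q\in J}\nu(Q)$. Take the edges of $J$ in $G$. Join each edge end, and one prescribed vertex, to the anchor of its node by a cheapest sequence of witnesses. The result is 2EC and costs at most $c(J)+5\nu$.

Suppose $\nu>c(J)$. Prescribe a prized vertex of level $i$, and add all the graphs $D_Q$. The cost is less than $7\nu$ and the prize from lower levels is at least $14\nu$, so we have found a transfer.

We may thus assume $\nu\le c(J)$. The same argument applied to a single node lets us assume $\nu(Q)=0$ for each active node. All level-$i$ prized vertices in these nodes can then be added at no cost, and the total is at most $6c(J)$.

For general $J$, take a tour from (F2). Mark every step, and let the separators be the steps leaving active nodes. Erase closed subwalks between consecutive separators until the hypothesis of Lemma 4.2 holds. No active node is lost.

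Lemma 4.2 gives tours of total cost at most $5c(J)$. Each has an active node and degree at most 4. Apply the first case to each of them. The union of the results is connected through the anchors, and hence is 2EC. ∎

### 4.3 Reaching Routes that Leave a Part

Fix a level $i$, and let $\eta=1/168$. Suppose we have weighted routes in $G$ such that

- each edge $e$ is a step of routes of total weight $x_e$, and
- each jump has both ends in the same part of $\mathcal P_{i-1}$.

Let the *separators* be the edges between different parts of $\mathcal P_i$. A route with separators falls into *segments* when they are removed. A segment may be a single vertex, and it has the weight of its route.

Segments project to trails in $G_i$, which we call *open strands*. Routes without separators project to closed trails, which we call *closed strands*. The weighted cost of all strands is $\mathrm{vol}_i$.

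Let $d$ be the distance of Section 4.1 within each component of $G_i$. For a node $p$ in a component with an active node, define $a(p)$ as the least $s$ such that the segments meeting $\{q:d(p,q)\le s\}$ have total weight at least $\eta t_i$. This is finite. Indeed, the component does not contain $r$, so by (1) its segments have weight at least $t_i$. The triangle inequality gives
$$|a(p)-a(q)|\le d(p,q).\tag{8}$$

Put $u_e=\min(1,x_e/(\eta t_i))$ on $E_i$. Two active nodes are *equivalent* if every cut of $G_i$ between them has $u$-value at least 2.

**LEMMA 4.5.** *If $Y$ is a set of pairwise inequivalent active nodes, then $t_i\sum_{v\in Y}a(v)=O(\mathrm{vol}_i)$.*

PROOF. Scale $x$ and the weights so that $t_i=1$, and ignore the nodes with $a(v)=0$. The *scale* $\sigma_v$ of $v$ is the power of two with $\sigma_v\le a(v)<2\sigma_v$.

*Regions.* Apply (F4) with capacities $u$, separately to the nodes of $Y$ of each scale. At least half of them have degree at most 2 in their tree. Keep only these. Then keep only the best residue class of $\log_2\sigma_v$ modulo 3. The remaining set $Y'$ satisfies $\sum_Ya(v)\le12\sum_{Y'}\sigma_v$.

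For $v\in Y'$, restrict $R_v$ to the component of $v$. Its boundary in $G_i$ lies in at most two cuts, each of $u$-value less than 2. Call an edge *light* if $x_e<\eta$. Each of these cuts has at most one edge that is not light, and its light edges have $x$-value less than $2\eta$ in total.

The *band* of a scale $\sigma$ is $\{p:\sigma/2\le a(p)<4\sigma\}$. The bands of different remaining scales are disjoint. Let $Z_v$ be the intersection of $R_v$ with the band of $\sigma_v$. The sets $Z_v$ are pairwise disjoint. So, if $b_v$ denotes the sum of $c_ex_e$ over the edges of $G_i$ inside $Z_v$, then $\sum_vb_v\le\mathrm{vol}_i$.

Put $s_v=\sigma_v/16$ and $U_v=\{p\in R_v:d(v,p)\le s_v\}$. By (8), $U_v\subseteq Z_v$.

*Counting crossings.* A *visit* is a maximal subtrail of a strand that stays inside $Z_v$ and meets $U_v$. It is *proper* unless it is an entire closed strand. Let $n_v$ be the total weight of the proper visits.

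For $0\le s<s_v$, let $X_s=\{p\in R_v:d(v,p)\le s\}$. By (1), $x(\delta(X_s))\ge2$ in $G$. Every edge step in this cut belongs to a visit, or immediately precedes or follows a proper visit. We integrate over $s$. An edge $pq$ of a visit then contributes $|g(p)-g(q)|$, where $g=\min(d(v,\cdot),s_v)$.

If a visit $P$ is an entire closed strand, it contributes at most $10c(P)$ by Lemma 4.3.

If $P$ is proper, take its portion between its first and last nodes in $U_v$, and join both ends to $v$ by jumps. This gives a 2EC graph of cost at most $c(P)+2s_v$, to which Lemma 4.3 applies. The rest of $P$ contributes at most $2s_v$. The two steps adjacent to $P$ contribute at most $2s_v$ more. So $P$ contributes at most $10c(P)+24s_v$, and we obtain
$$2s_v\le10b_v+24s_vn_v.\tag{9}$$

*Counting visits.* A *pass* is a maximal subtrail of a strand that stays inside $R_v$ and meets $U_v$. Within a pass, an *excursion* runs from the last $U_v$-node of one proper visit to the first $U_v$-node of the next. If the pass is an entire closed strand, "next" is understood cyclically. Let $e_v$ be the total weight of the excursions. A pass has one more proper visit than it has excursions, except that the two numbers are equal for an entire closed strand.

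An open strand has at most three passes plus its number of light edges in the two cuts. The open strands meeting $U_v$ have weight less than $\eta$, since $s_v<a(v)$.

A closed strand crosses each cut an even number of times, so at least half of those crossings are light. If it leaves $R_v$, its number of passes is therefore at most its number of light crossings.

Together these give $n_v\le3\eta+4\eta+e_v$. Since $24\cdot7\eta=1$, inequality (9) becomes
$$s_v\le10b_v+24s_ve_v.\tag{10}$$

*Paying for excursions.* Give each excursion of $v$ the scale $\sigma_v$. We show that the scales of the excursions on a strand $P$ sum to at most $80c(P)$.

We shorten $P$ repeatedly by introducing jumps, and maintain two properties:

- excursions of equal scale share no step;
- an excursion of $v$ has both ends in $U_v$ and contains a node outside the band of $\sigma_v$.

Both hold initially. Choose an excursion $I$ with the fewest steps, say of $v$, and let $\rho=\max_{p\in I}d(v,p)$. By (8), $\rho\ge\sigma_v/2$. Joining the ends of $I$ to $v$ by jumps gives a route, so $\rho\le c(I)+2s_v$.

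Replace $I$ by one jump of cost at most $2s_v$. The cost of the walk falls by at least $\rho-4s_v\ge\rho/2$.

Delete $I$ from the list of excursions, together with every excursion that has an end strictly inside $I$. Each deleted excursion contains the first or the last step of $I$, so there are at most two of each scale. If one has scale $\sigma$ and an end $p$ on $I$, then
$$\sigma/2\le a(p)\le a(v)+\rho\le5\rho.$$
The deleted scales therefore sum to at most $40\rho$, which is at most 80 times the decrease in cost.

Every remaining excursion either shares no step with $I$ or contains $I$. In the second case its scale differs from $\sigma_v$, so the ends of $I$ lie outside its band. Both properties persist, and the bound $80c(P)$ follows by repeating the step.

Summing over the strands gives $\sum_v\sigma_ve_v\le80\,\mathrm{vol}_i$. By (10), $\sum_{Y'}s_v\le130\,\mathrm{vol}_i$, which proves the lemma. ∎

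### 4.4 Proof of Lemma 4.1

We show how to find either a transfer or a new witness that makes some $\mathcal P_i$ coarser. There are at most $|V|$ transfers, and at most $|V|^2$ coarsenings between two of them. So a witness containing $r$ appears after polynomially many iterations.

By (2) and (F3), write $x$ as a weighted family of cycles. These are the initial routes. Process the levels in increasing order as in Figure 2, and stop if Lemma 4.4 finds a transfer.

> 1. Apply (F1) in $G_i$ to $u$ and the equivalent pairs. Each 2EC component of the result that has an active node defines a *group* $W$, consisting of the level-$i$ prized vertices in its nodes. Choose a vertex $v_W\in W$. By Lemma 4.4, find a 2EC subgraph $H_W$ of $G$ containing $W$.
> 2. For each group $W$, let $a_W$ be the value of $a$ at the node of $v_W$. Choose segments of total weight exactly $\eta t_i$ that come within $d$-distance $a_W$ of that node. If necessary, divide the weight of one route between two copies.
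> 3. On each chosen segment, take a vertex $p$ whose node is within that distance. Lemma 4.4, applied to two edge-disjoint paths, gives a 2EC subgraph containing $p$ and $v_W$ of cost at most $6a_W$. Use it to insert the jumps $p\to v_W\to p$. Add $H_W$ to the second jump and *label* that jump $W$.
> 4. Apply Lemma 4.2 to every route that has a separator, marking the newly labelled jumps.

**Figure 2: Processing level $i$.**

These steps preserve the weight of each edge. All new jumps have both ends in one part of $\mathcal P_i$. So the assumptions of Section 4.3 hold again at the next level. Each group copies at most one route, and it adds at most two jumps to each of the at most $|E|$ segments of a route. The family therefore keeps polynomial size.

The nodes of the vertices $v_W$ are pairwise inequivalent. By (F1) and Lemma 4.4, $\sum_Wc(H_W)\le60\,\mathrm{vol}_i/(\eta t_i)$. By Lemma 4.5, level $i$ adds weighted cost at most
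$$\eta t_i\sum_W\big(12a_W+c(H_W)\big)=O(\mathrm{vol}_i).$$
So the final routes have weighted cost $O(c\cdot x)$.

A group of level $i$ labels jumps of total weight $\eta t_i$, and no route carries the same label more than twice. Define the prize of a route as the total prize of its distinct labels. The groups partition the prized vertices, so the routes have weighted prize at least $(\eta/2)\,\pi\cdot y$.

If $\alpha_0$ is a sufficiently large constant, some route has prize greater than 28 times its cost. Let $i$ be the highest level among its labels. The 2EC graph formed by this route is a witness of rank $i$.

By step 4, a route carrying a label of level $i$ contains an edge between different parts of $\mathcal P_i$. Later splittings preserve this, because a separator of a higher level is also a separator of level $i$. The new witness therefore makes $\mathcal P_i$ coarser. ∎

## 5. HARDNESS FOR CONNECTIVITY AT LEAST THREE

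We reduce from Min-Rep. An instance gives a graph $\Gamma$ whose edges are partitioned into $q\ge2$ classes. The goal is to choose the fewest vertices so that every class has an edge with both ends chosen. Approximating Min-Rep within any constant is NP-hard, and a $2^{\log^{1-\epsilon}n}$-approximation implies $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}(n)})$ [13, 18].

**LEMMA 5.1.** *For $\lambda\ge3$ and $p\ge1$, there is a simple $\lambda$-regular $\lambda$-edge-connected graph $X$ on $O(p+\lambda)$ vertices that has $p+1$ pairwise nonadjacent vertices whose removal leaves it connected.*

PROOF. Let $N=2p+\lambda+1$. Take the circulant graph on $\mathbb Z_{2N}$ with the differences $\pm1$ and $\lambda-2$ further differences from $[N-\lambda,N+\lambda]$, chosen symmetrically about $N$. It is connected, vertex-transitive and $\lambda$-regular. By Mader's theorem [17], every such simple graph is $\lambda$-edge-connected.

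The vertices $0,2,\dots,2p$ are pairwise nonadjacent. The vertices outside $[0,2p]$ contain a spanning path, and every odd vertex of $[0,2p]$ has a neighbour on it. ∎

**Proof of Theorem 1.2.** Take $X$ with $p=\lambda+|E(\Gamma)|$. Call one of its $p+1$ special vertices the *base* and the others *ports*. Call the remaining vertices *inner*. Starting from a vertex $r$, build a graph $G$ as follows.

1. For each vertex $a$ of $\Gamma$, add a copy $X_a$ whose base is identified with $r$. One of its edges has cost 1.
2. For each edge $e=ab$ of $\Gamma$, add a copy $X_e$ without its base. Redirect one of its $\lambda$ base edges to a port of $X_a$, one to a port of $X_b$, and the others to $r$.
3. For each class, add a clique on $K$ vertices, where $K$ exceeds the number of vertices created in steps 1 and 2, including $r$. For each edge $e$ of the class, join a vertex of the clique to $\lambda$ distinct ports of $X_e$.

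Each port is used at most once, and all other edges have cost zero. Put $k=qK$.

Given a Min-Rep solution $S$, take the copies $X_a$ for $a\in S$. They share $r$, so their union is $\lambda$-edge-connected. For each class, add one $X_e$ whose edge has both ends in $S$. Contracting the previous subgraph turns this addition into a copy of $X$, so the connectivity is preserved. Then add the clique of the class with its $\lambda$ edges to $X_e$. The result is $\lambda$-edge-connected, has at least $k$ vertices, and costs $|S|$.

Conversely, let $H$ be $\lambda$-edge-connected with at least $k$ vertices. Suppose $H$ contains a port of some copy. The port has at most one outside edge, so $H$ also contains an inner vertex of that copy. Inner vertices have degree exactly $\lambda$ in $G$ and induce a connected graph. Hence $H$ contains all inner vertices of the copy and all their edges.

By the choice of $K$, the subgraph $H$ meets every clique. It is connected, so for each class it contains a port of some $X_e$ of that class, say with $e=ab$. It therefore contains the redirected edges of $X_e$, and so a port of each of $X_a$ and $X_b$. It follows that $H$ pays for both $X_a$ and $X_b$. The vertices paid for form a Min-Rep solution of size at most $c(H)$.

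The reduction has polynomial size and preserves the optimum, which proves both statements. ∎
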